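\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\ep{\varepsilon}
\def\wt{\widetilde}
\def\re{\operatorname{Re}}
\def\sx{\mathsf{x}}
\def\sy{\mathsf{y}}

\begin{document}
\centerline{\bf\large ORTHOGONAL POLYNOMIALS}
\centerline{\bf\large AND EXACT SMALL BALL ASYMPTOTICS}
\centerline{\bf\large FOR A CLASS OF SMOOTH GAUSSIAN PROCESSES}
\bigskip

{\it\footnotesize We consider in $L_2(\mu)$ a stationary Gaussian process with spectral measure $\nu$. Under a single growth condition on the recurrence coefficients of $\mu$ and $\nu$, we express the one-term asymptotics of the eigenvalues $\lambda_n$ of the covariance, and the exact small ball asymptotics, through orthogonal polynomials. No regularity of the measures is required. For the spectral densities $\exp(-C|\xi|^\alpha)$, $\alpha>1$, and an interval of time, this refines Widom's asymptotics of $\ln\lambda_n$ to an explicit asymptotics of $\lambda_n$.}
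\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section{Introduction}

Exact $L_2$-small ball asymptotics are known for many Gaussian processes of finite smoothness, see the survey \cite{NP}. For smooth processes the available results are mostly logarithmic. Here we obtain exact results for a wide class of stationary processes with entire covariances.

Let $X(t)$, $t\in\mathbb R$, be a centered stationary Gaussian process with spectral measure $\nu$, and let $\mu$ be a finite measure on $\mathbb R$. Thus
$${\bf E}X(s)X(t)=\int e^{i(s-t)\xi}\,\nu(d\xi),\qquad \|X\|_\mu^2=\int X^2(t)\,\mu(dt).$$
We assume that $\mu$ and $\nu$ have infinite supports and finite moments. The Karhunen--Lo\`eve expansion gives
$$\|X\|_\mu^2\overset{d}{=}\sum_{n=1}^\infty\lambda_n\zeta_n^2,\eqno(1.1)$$
where $\zeta_n$ are independent standard normal variables and $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator in $L_2(\mu)$. Li's comparison theorem \cite{Li} shows that the exact behavior of ${\bf P}\{\|X\|_\mu\le\ep\}$ as $\ep\to0$ is sensitive even to a constant factor in the products $\lambda_1\cdots\lambda_n$.

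The basic smooth examples are the processes ${\cal R}_{C,\alpha}$ with $\nu(d\xi)=\frac1{2\pi}\exp(-C|\xi|^\alpha)\,d\xi$. The first relation below is due to Widom \cite{W}. Nazarov \cite{Na} deduced the second one from it.\medskip

{\bf Proposition 1}. {\it Let $\alpha>1$, and let $\mu$ be the Lebesgue measure on a finite interval. Then}
$$\ln\lambda_n\sim-\Big(2-\frac2\alpha\Big)n\ln n,\qquad
\ln{\bf P}\{\|{\cal R}_{C,\alpha}\|_\mu\le\ep\}\sim-\frac1{2-\frac2\alpha}\cdot\frac{\ln^2(1/\ep)}{\ln\ln(1/\ep)}.$$

See also \cite{AILZ} for the sup-norm and \cite{KN} for tensor products. These formulas depend neither on $C$ nor on the interval. The log-level comparison principle of \cite{Na} was designed for this situation, in which even the one-term asymptotics of $\lambda_n$ is missing. Our aim is to find that asymptotics, and the asymptotics of $\lambda_1\cdots\lambda_n$ as well.

For a measure $\omega$, let $p_n^\omega$ be its $n$-th monic orthogonal polynomial, and let $v_n(\omega)$ be the empirical variance of the zeros of $p_n^\omega$. Put
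$$h_n(\omega)=\|p_n^\omega\|^2_\omega,\qquad \rho_n(\omega)=\max_{\deg p\le n}\frac{\|tp(t)\|_\omega}{\|p\|_\omega}.$$
The number $\rho_n$ is comparable with the largest entry, in modulus, in the first $n+1$ rows of the Jacobi matrix of $\omega$. It is bounded for every compactly supported measure. For the spectral measure of ${\cal R}_{C,\alpha}$, $\alpha\ge1$, it is $O(n^{1/\alpha})$. Finally, for a positive sequence $\lambda=(\lambda_k)$ we set
$${\cal S}_n(\lambda,\ep)=\frac{(e\ep^2/n)^{n/2}}{\sqrt{\pi n\,\lambda_1\cdots\lambda_n}}
\Big(1+\frac{\ep^2}{n\lambda_n}\Big)^{-\frac12}\Big(1+\frac{n\lambda_{n+1}}{\ep^2}\Big)^{-\frac12}.\eqno(1.2)$$

{\bf Theorem 1}. {\it Let $\rho_n(\mu)\rho_n(\nu)=o(\sqrt n)$. Put
$$\wt\lambda_{n+1}=\frac{h_n(\mu)\,h_n(\nu)}{(n!)^2},\qquad n\ge0.$$
Then, as $n\to\infty$,
$$\lambda_n\sim\wt\lambda_n,\qquad \prod_{k=1}^n\frac{\lambda_k}{\wt\lambda_k}\sim\exp\big(-v_n(\mu)v_n(\nu)\big).\eqno(1.3)$$
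If $n=n(\ep)$ is defined by $(n+1)\wt\lambda_{n+1}\le\ep^2<n\wt\lambda_n$, then, as $\ep\to0$,}
$${\bf P}\{\|X\|_\mu\le\ep\}\sim\exp\Big(\frac{v_n(\mu)v_n(\nu)}2\Big)\cdot{\cal S}_n(\wt\lambda,\ep).\eqno(1.4)$$

In particular, this covers band-limited processes and ${\cal R}_{C,\alpha}$, $\alpha>2$, with any compactly supported $\mu$, which may be singular or discrete.

If $\rho_n(\mu)\rho_n(\nu)$ grows faster, each measure has to be corrected by a weight produced by the other one. To points $t_1,\dots,t_n$ and $\xi_1,\dots,\xi_n$ with $\max|t_j|\cdot\max|\xi_j|=o(n)$ we attach two analytic functions $\Phi$, $\Psi$ such that the equations
$$i\xi=\sum_{j=1}^n\frac1{t-t_j}+\Phi'(t),\qquad it=\sum_{j=1}^n\frac1{\xi-\xi_j}+\Psi'(\xi)$$
describe the same curve. These functions are found by a convergent iteration. Let $\mu_n$, $\nu_n$ arise from $|e^\Phi|^2\mu$, $|e^\Psi|^2\nu$ by cutting off the tails. We call them {\bf balanced} if $t_j$ and $\xi_j$ are the zeros of their own $n$-th orthogonal polynomials. The precise definition, in an approximate and an exact version, is given at the beginning of \S3.\medskip

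{\bf Theorem 2}. {\it Let
$$\rho_n(\mu)\rho_n(\nu)=o(n).\eqno(1.5)$$
Then $\lambda_{n+1}/\lambda_n\to0$, and exactly balanced measures exist for all large $n$. For any balanced measures, with $t_j$ the zeros of $p_n^{\mu_n}$,
$$\lambda_{n+1}\sim\frac{h_n(\mu_n)\,h_n(\nu_n)}{(n!)^2}\sim{\bf E}\,\big\|X-{\bf E}\big(X\,|\,X(t_1),\dots,X(t_n)\big)\big\|_\mu^2.\eqno(1.6)$$
For exactly balanced measures, with $\Gamma_n$ given by (3.3),
$$\lambda_1\cdots\lambda_n\sim e^{\Gamma_n}\prod_{k=0}^{n-1}\frac{h_k(\mu_n)\,h_k(\nu_n)}{(k!)^2}.\eqno(1.7)$$
If $\ep\to0$ and $n=n(\ep)$ is such that $\ep^2/(n\lambda_n)$ and $n\lambda_{n+1}/\ep^2$ are bounded, then}
$${\bf P}\{\|X\|_\mu\le\ep\}\sim{\cal S}_n(\lambda,\ep).\eqno(1.8)$$

{\bf Remark 1}. The least mean square error of recovering $X$ from $n$ linear functionals is $\sum_{k>n}\lambda_k$. By (1.6), under the condition (1.5) the values of $X$ at $n$ points attain this error asymptotically, with constant one.\medskip

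{\bf Remark 2}. In neither theorem can $o$ be replaced by $O$. For Theorem 1 this is shown by ${\cal R}_{C,2}$, see \S5. If both $\mu$ and $\nu$ are Gaussian, then $\rho_n(\mu)\rho_n(\nu)\asymp n$, and by Mehler's formula $\lambda_n$ is a geometric progression.\medskip

{\bf Remark 3}. To our knowledge, the one-term asymptotics was previously available in this class only in special cases, notably for the sinc kernel on an interval, which commutes with a differential operator \cite{W}, \cite{Sl}. The closest general result is due to Filonov and Pushnitski \cite{FP}. For Toeplitz operators in the Fock space with compactly supported symbols they proved $(n!\lambda_{n+1}/h_n(\mu))^{1/n}\to1$. Expressions like $\wt\lambda_n$ also occur in the ``flat limit'', where $n$ is fixed and the support of $\mu$ shrinks to a point, see \cite{BU}.\medskip

In \S2 we study interpolation by exponential sums. Theorem 2 is proved in \S3, and Theorem 1 in \S4. In \S5 we treat the Gaussian covariance with an arbitrary compactly supported measure. There we also evaluate (1.6) for ${\cal R}_{C,\alpha}$ on an interval, for all $\alpha>1$, in terms of elliptic integrals.

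\section{Interpolation by exponential sums}

The letter $c$ denotes various positive constants. In this section $r$ is small, $N$ is large, and all constants are absolute. We write $f_+$ and $f_-$ for the sums of the nonnegative and of the negative powers in the Laurent series of $f$ near the unit circle.

Let $\sigma$, $\wt\sigma$ be probability measures on the disc $|z|\le r$. Put $G(x)=\int\frac{\sigma(dz)}{x-z}$, and define $\wt G$ similarly. Pairs of mutually inverse functions of the following kind go back to Matytsin's work \cite{M} on the Itzykson--Zuber integral.\medskip

{\bf Lemma 1}. {\it There is $\delta_0>0$ with the following property. For small $r$ there is a unique pair $u,\wt u$, analytic and bounded by $\delta_0$ in $|z|<64$, such that
$$\sy=G+u\qquad\mbox{and}\qquad\sx=\wt G+\wt u$$
are mutually inverse near the unit circle. We have $u,\wt u=O(r)$, and $\sx(\sy(z))=\sy(\sx(z))=z$ for $\frac1{32}\le|z|\le32$. The dependence of $u,\wt u$ on $G,\wt G$ is holomorphic and Lipschitz with respect to the norm $\|G\|=\sup_{|z|>1/256}|G(z)|$.}\medskip

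{\bf Proof}. Let $w$ be analytic in the annulus $\frac1{256}<|x|<64$, with small sup-norm. Iterating $x=1/(y-w(x))$, we see that $1/x+w(x)$ has an inverse close to $1/y$ in $\frac1{40}<|y|<128$. This inverse equals
$$\frac1y+\frac{w(1/y)}{y^2}+O(\sup|w|^2),\eqno(2.1)$$
and it depends holomorphically on $w$. If $\sx$, $\sy$ are mutually inverse, then
$$\wt u=(\sy^{-1})_+,\qquad u=(\sx^{-1})_+.\eqno(2.2)$$
Take $w=G-1/x+u$ in (2.1), and note that $y^{-2}u(1/y)$ contains negative powers only. So the right-hand sides of (2.2) have Lipschitz constant $O(r+\delta_0)$ in $(u,\wt u)$, and they are $O(r)$ for $u=\wt u=0$. The contraction principle gives a unique solution of (2.2), with the stated bound and dependence. By (2.2), it extends to $|z|<128$.

Put $d=\sy^{-1}-\sx$ and $\wt d=\sx^{-1}-\sy$. These functions contain negative powers only. Integration by parts gives $\oint\sy^{-1}dy=\oint\sy\,dx=2\pi i$, so $d=O(z^{-2})$ at infinity, and the same holds for $\wt d$. Let $D$, $\wt D$ be the suprema of $|z^2d|$, $|z^2\wt d|$ over $|z|\ge\frac12$. For $|y|=\frac12$ and $x=\sy^{-1}(y)$ we have
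$$d(y)=\sx(y+\wt d(x))-\sx(y).$$
Here $|x|$ is close to $2$ and $|\sx'|$ is close to $4$, whence $D\le\wt D/2$. By symmetry $\wt D\le D/2$. Thus $d=\wt d=0$.\hfill$\square$\medskip

Let $\phi$, $\psi$ be primitives of $u$, $\wt u$, and put
$$S(x)=\int\ln(x-z)\,\sigma(dz)+\phi(x),\qquad\wt S(y)=\int\ln(y-z)\,\wt\sigma(dz)+\psi(y).$$
Since $S'=\sy$ and $\wt S'=\sx$, we can fix the constants by $\phi(0)=0$ and
$$S(x)+\wt S(y)=xy-1\qquad\mbox{for}\quad y=\sy(x).\eqno(2.3)$$
Here $\ln x+\ln y$ means the principal value of $\ln(xy)$. Then $\phi,\psi=O(r)$. The function
$$W(x,y)=\phi(x)+\psi(y)$$
is again holomorphic and Lipschitz in $G,\wt G$.

Let $W^{a,b}$ be this function for $\sigma$, $\wt\sigma$ dilated by complex factors $a$, $b$. Put $m=\int z\,d\sigma$, $v=\int(z-m)^2d\sigma$, and define $\wt m$, $\wt v$ similarly.\medskip

{\bf Lemma 2}. {\it For $|x|,|y|\le2r$ and $|a|,|b|\le1$,
$$W^{a,b}(ax,by)=\sum_{j\ge1}(ab)^jW_j(x,y),\qquad|W_j|\le(cr^2)^j,$$
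$$W_1=\wt mx+my-m\wt m,\qquad W_2=\tfrac12\wt v(x-m)^2+\tfrac12v(y-\wt m)^2-v\wt v.$$
If $x$ and the support of $\sigma$ are real, while $y$ and the support of $\wt\sigma$ are imaginary, then $W_j\in i^j\mathbb R$.}\medskip

{\bf Proof}. The function $W^{a,b}(ax,by)$ is holomorphic and bounded for $|a|,|b|<1/(cr)$, and it vanishes for $a=b=0$. By uniqueness in Lemma 1, it is invariant under $(a,b)\mapsto(e^{i\theta}a,e^{-i\theta}b)$, and it is real when all data are real. This proves everything except the formulas for $W_1$, $W_2$.

If $W^0$ corresponds to the centered measures, then uniqueness and (2.3) give
$$W(x,y)=W^0(x-m,y-\wt m)+\wt mx+my-m\wt m.$$
So let $m=\wt m=0$. Then $u,\wt u=O(r^2)$, and (2.1), (2.2) give $u(x)=\wt vx+O(r^3|x|^2+r^4)$, and similarly for $\wt u$. It remains to check that $\psi(0)=-v\wt v+O(r^5)$.

Write $S=\ln x+s$, $\wt S=\ln y+\wt s$ and $x\sy(x)=1+q(x)$. On the unit circle $q=vx^{-2}+\wt vx^2+O(r^3)$, and $y\wt s\,'(y)=q(1/y)+O(r^3)$. Hence (2.3) becomes
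$$s(x)+\wt s(1/x)+\tfrac12q^2(x)=O(r^5).$$
Averaging over the circle gives the claim.\hfill$\square$\medskip

We shall also need the number
$$F=\sum_{j\ge1}\frac1j\int x\,\partial_xW_j\,d\sigma(x)=m\wt m+\tfrac12v\wt v+O(r^6).\eqno(2.4)$$

Now let $\sigma$ and $\wt\sigma$ be the normalized counting measures of distinct points $x_1,\dots,x_N$ and distinct points $y_1,\dots,y_N$. Put
$$P(x)=\prod_j(x-x_j),\quad Q(y)=\prod_k(y-y_k),\quad\kappa=\sqrt{2\pi N}\,e^{-N},\quad\delta=r+\frac1N.$$
Thus $e^{NS}=Pe^{N\phi}$ and $e^{N\wt S}=Qe^{N\psi}$. Take one more point $y_0$ with $|y_0|\le\frac12$, and consider
$$f(x)=\sum_{k=0}^Nb_ke^{Nxy_k},\qquad\widehat f(y)=\sum_{k=0}^N\frac{b_k}{y-y_k},$$
$$g=e^{-NS}f,\qquad\gamma=\kappa^{-1}e^{N\wt S}\widehat f.$$
The function $g_-$ is rational, with poles among the $x_j$. Also, $\gamma_-=\beta/(y-y_0)$, where $\beta=\kappa^{-1}b_0Q(y_0)e^{N\psi(y_0)}$. The next lemma recovers the regular parts from these singular parts.\medskip

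{\bf Lemma 3}. {\it Let $A=|\beta|+\max_{|x|=1/50}|g_-(x)|$. Then for $|x|,|y|\le\frac12$
$$g_+(x)=\frac\beta{1-xy_0}+O(\delta A),\qquad\gamma_+(y)=\frac1y\,g_-\Big(\frac1y\Big)+O(\delta A).\eqno(2.5)$$
If $b_0=0$, then also $\oint_{|x|=1}g^2dx=O(A^2/N)$.}\medskip

{\bf Proof}. Put $A_1=A+\max_{|y|\le10}|\gamma_+(y)|$. We have
$$f(x)=\frac1{2\pi i}\oint e^{Nxy}\widehat f(y)\,dy.\eqno(2.6)$$
For $|x|=1$ we integrate over $y=y_*e^{i\theta}$, where $y_*=\sy(x)$. This gives
$$g(x)=\sqrt{\frac N{2\pi}}\int\limits_{-\pi}^\pi y\gamma(y)e^{N\chi(\theta)}d\theta,\qquad\chi=xy-S(x)-\wt S(y)-1.$$
By (2.3), $\chi(0)=\chi'(0)=0$ and $\chi''(0)=y_*^2\,\sx'(y_*)$. Moreover, $\chi(\theta)=e^{i\theta}-1-i\theta+O(r\theta^2)$, so $\re\chi\le-\theta^2/10$. The derivatives of $\chi$ are bounded, and those of $\gamma$ are $O(A_1)$. The Laplace method gives, with the root close to $1/x$,
$$g(x)=\sqrt{-\sy'(x)}\,\gamma(\sy(x))+O(A_1/N),\qquad|x|=1.\eqno(2.7)$$
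In particular, $g(x)=x^{-1}\gamma(1/x)+O(\delta A_1)$. Separating nonnegative and negative powers, we obtain (2.5) with $A_1$ in place of $A$. If $b_0=0$, then $\oint\gamma^2dy=0$, and (2.7) gives $\oint g^2dx=O(A_1^2/N)$.

It remains to prove that $A_1=O(A)$. Let $|y|=10$ and $x_*=\sx(y)$. We write $\widehat f$ as a Laplace integral along the ray through $x_*$:
$$\gamma(y)=\frac{Nx_*}\kappa\,e^{N\wt S(y)}\int\limits_0^\infty e^{-Nsx_*y}f(sx_*)\,ds.$$
Note that $x_*y=1+O(r)$. Also, both $|e^{NS(z)}|$ and $|e^{N\wt S(z)}|$ equal $|z|^Ne^{O(Nr)}$ for $\frac1{50}\le|z|\le10$. Let $A_2$ be the maximum of $|g|$ for $\frac1{50}\le|x|\le\frac12$. We already know that $A_2\le c(A+\delta A_1)$. We split the integral into three parts.

For $\frac14\le s\le4$ we substitute $f=ge^{NS}$. The function $S(sx_*)+\wt S(y)-sx_*y+1$ has a double zero at $s=1$, and its second derivative is $-s^{-2}+O(r)$. So this part contributes at most
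$$c\sqrt NA_2\int e^{-N(s-1)^2/40}ds\le cA_2.$$

For $s\le\frac14$ the maximum principle gives $|f(sx_*)|\le40^{-N}e^{cNr}A_2$. The contribution is at most $c\sqrt N(e/4)^Ne^{cNr}A_2\le cA_2$.

For $s\ge4$ we use (2.6) over the circle of radius $\frac52$:
$$|f(sx_*)|\le c\kappa\,(2/5)^Ne^{Ns/4+cNrs}A_1.$$
The contribution is at most $c\,4^Ne^{-3N+cNr}A_1\le ce^{-N}A_1$.

Altogether $A_1\le cA+c\delta A_1$. Hence $A_1=O(A)$ for small $\delta$.\hfill$\square$\medskip

Let ${\cal E}$ be the span of the functions $e^{Nxy_k}$, $1\le k\le N$, and let $\wt{\cal E}$ be the span of the functions $e^{Nx_jy}$. If $f\in{\cal E}$ vanishes at all $x_j$, then $A=0$, and $f=0$ by (2.5). Hence the matrix ${\bf M}=(e^{Nx_jy_k})$ is invertible. We can therefore define the interpolating kernel of rank $N$ (the cross approximation of numerical analysis) and its remainder:
$$K(x,y)=\sum_{j,k}e^{Nxy_k}({\bf M}^{-1})_{kj}\,e^{Nx_jy},\qquad E(x,y)=e^{Nxy}-K(x,y).$$

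{\bf Lemma 4}. {\it For $|x|,|y|\le\frac12$,
$$E(x,y)=\kappa^{-1}P(x)Q(y)e^{NW(x,y)}\Big(\frac1{1-xy}+O(\delta)\Big).\eqno(2.8)$$
Further, with $\Delta$ denoting the Vandermonde determinant,}
$$\det{\bf M}=\Delta(x_1,\dots,x_N)\,\Delta(y_1,\dots,y_N)\prod_{k=0}^{N-1}\frac{N^k}{k!}\cdot e^{N^2F+O(r)}.\eqno(2.9)$$

Formula (2.9) is the leading order of the expansion of the Harish-Chandra--Itzykson--Zuber integral for small complex parameters, see Novak \cite{No}. We claim no novelty for it, and include a short proof because we need $F$ in the form (2.4).\medskip

{\bf Proof}. For $f=E(\cdot,y_0)$ we have $b_0=1$ and $g_-=0$. So (2.5) gives (2.8).

Let $I$ be the quotient of $\det{\bf M}$ by the factor preceding the exponential in (2.9). Let $f\in{\cal E}$ have $g_-=1/(x-x_j)$. Then $f$ vanishes at $x_i$ for $i\ne j$, so it is proportional to $\det{\bf M}$ regarded as a function of the $j$-th node. Therefore
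$$\partial_{x_j}\ln I=\frac{f'(x_j)}{f(x_j)}-\sum_{i\ne j}\frac1{x_j-x_i}=Nu(x_j)+g_+(x_j).$$
By Lemma 3, $4\pi i\,g_+(x_j)=\oint g^2dx=O(1/N)$. Now replace all $x_j$ by $ax_j$, $0<a\le1$. Lemma 2 gives
$$\frac d{da}\ln I=N^2\sum_{j\ge1}a^{j-1}\int x\,\partial_xW_j\,d\sigma+O(r).$$
Since $I\to1$ as $a\to0$, integration gives (2.9).\hfill$\square$

\section{Proof of Theorem 2}

Fix numbers $R=R_n$ and $\wt R=\wt R_n$ such that
$$R\ge8n\sup_{m\ge n}\frac{\rho_{2m}(\mu)}m,\qquad\wt R\ge8n\sup_{m\ge n}\frac{\rho_{2m}(\nu)}m,\qquad R\wt R=o(n).\eqno(3.1)$$
This is possible by (1.5). Indeed, $\rho_m$ is nondecreasing, so the least admissible values satisfy $R\wt R\le64n\sup_{m\ge n}\rho_{2m}(\mu)\rho_{2m}(\nu)/m$. With $N=n$, put
$$r=\sqrt{R\wt R/N},\qquad x=rt/R,\qquad y=ir\xi/\wt R.$$
Then $r\to0$ and $it\xi=Nxy$. Any $N$ points $t_j\in[-R,R]$ and $N$ points $\xi_j\in[-\wt R,\wt R]$ give normalized counting measures $\sigma$, $\wt\sigma$ in the variables $x$, $y$. Hence they determine $\phi$, $\psi$, $W$ and $F$. The functions mentioned in \S1 are $\Phi=n\phi$ and $\Psi=n\psi$.\medskip

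{\bf Definition}. Let $U=U_n$ and $V=V_n$ be real continuous functions on $[-R,R]$ and $[-\wt R,\wt R]$. Let $\mu_n=e^U\mu$ and $\nu_n=e^V\nu$, restricted to these intervals. These measures are {\it balanced} if, uniformly on these intervals,
$$U(t)+V(\xi)=2N\re W(x,y)+o(1),\eqno(3.2)$$
where $W$ is built from the zeros $t_j$ of $p_N^{\mu_n}$ and the zeros $\xi_j$ of $p_N^{\nu_n}$. They are {\it exactly balanced} if the term $o(1)$ is absent. We put
$$\Gamma_n=2n^2\re F-\sum_{j=1}^n\big(U(t_j)+V(\xi_j)\big).\eqno(3.3)$$

The estimate (3.5) below shows that for large $n$ the restricted measures have more than $n+1$ points in their supports, so the polynomials are well defined.

To two ordered $n$-tuples of points assign $U=2n\re\phi$ and $V=2n\re\psi$, and then the ordered zeros of the corresponding orthogonal polynomials. This is a continuous map of a compact convex set into itself. By Brouwer's theorem, exactly balanced measures exist.

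Fix balanced measures. Then (3.2) also holds with $N=n+1$ and the same $R,\wt R,U,V$. Indeed, the zeros of consecutive orthogonal polynomials interlace, and $r$ changes by $O(r/n)$. So $G$ and $\wt G$ change by $O(r/n)$ in the norm of Lemma 1, and $NW$ changes by $O(r)$.

In what follows $N$ is either $n$ or $n+1$. We regard all measures as measures in $x$ and $y$, so that $P$ and $Q$ are orthogonal polynomials for $\mu_n$ and $\nu_n$. Moving a constant from $U$ to $V$, we may assume that $U=2N\re\phi+o(1)$ and $V=2N\re\psi+o(1)$. We identify a kernel with the corresponding operator from $L_2(\nu)$ to $L_2(\mu)$. The numbers $\sqrt{\lambda_k}$ are the singular values of $e^{Nxy}=K+E$.\medskip

{\bf Step 1. Tails}. Let $\deg p,\deg\wt p\le N$ and $M=\max(m,N)$. We have $\|t^mp\|_\mu\le\rho_{2M}^m(\mu)\|p\|_\mu$, so by (3.1)
$$\|x^mp\|_\mu\le\Big(\frac{rM}{4N}\Big)^m\|p\|_\mu.\eqno(3.4)$$
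Taking $m=N$ and using $U=o(N)$, we get
$$\|p\,{\bf1}_{|x|>\theta}\|_\mu\le\Big(\frac r{4\theta}\Big)^N\|p\|_\mu,\qquad\|p\|_\mu\le e^{o(N)}\|p\|_{\mu_n}.\eqno(3.5)$$
The same holds for $\nu$. For any fixed $c$, expansion of the exponentials in power series gives
$$\|pe^{cN|x|}\|_\mu\le e^{o(N)}\|p\|_\mu,\qquad\|p(x)\wt p(y)e^{cN|xy|}\|_{\mu\times\nu}\le e^{o(N)}\|p\|_\mu\|\wt p\|_\nu.$$
In both cases the $m$-th term carries a factor at most $(o(1)M)^m/m!$. For the first series this follows from (3.4). For the second it follows from $N|xy|=|t\xi|$ and (1.5). Combining these bounds with (3.5) for $\theta=\frac12$ and the Cauchy--Schwarz inequality, we obtain
$$\big\|p(x)\wt p(y)e^{cN(1+|x|)(1+|y|)}{\bf1}_{\max(|x|,|y|)>\frac12}\big\|_{\mu\times\nu}\le(c'r)^{N/2}\|p\|_\mu\|\wt p\|_\nu.\eqno(3.6)$$
The analogous bound holds in one variable.

We also need a crude growth estimate:
$$|f(x)|\le3^Ne^{2N|x|}\max_{|z|=1/2}|f(z)|,\qquad f\in{\cal E},\quad x\in\mathbb C.\eqno(3.7)$$
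To prove it, put $f_0=f$ and $f_k=N^{-1}f'_{k-1}-y_kf_{k-1}$, so that $f_N=0$. Cauchy's estimates give $|f_k(0)|\le3^k\max_{|z|=1/2}|f|$. It remains to apply Gronwall's inequality to the system $f'_{k-1}=N(f_k+y_kf_{k-1})$.\medskip

{\bf Step 2. The remainder}. By (2.8), $|K|\le c^N$ for $|x|,|y|\le\frac12$. Applying (3.7) in each variable, we get $|E|\le e^{cN(1+|x|)(1+|y|)}$ in $\mathbb C^2$. The function $E/(PQ)$ is entire, and $|P|,|Q|\ge4^{-N}$ outside the disc of radius $\frac12$. By the maximum principle, $E/(PQ)$ satisfies a bound of the same form.

Now we use (3.6) where $\max(|x|,|y|)>\frac12$. We use (2.8) and (3.5) with $\theta=r$ where $r<\max(|x|,|y|)\le\frac12$. Both regions are negligible compared with the region $|x|,|y|\le r$. There (2.8) and (3.2) give
$$\|E\|_{\mu\times\nu}\sim\kappa^{-1}\|P\|_{\mu_n}\|Q\|_{\nu_n}.\eqno(3.8)$$

{\bf Step 3. The range of $K$}. Let ${\cal P}$ be the space of polynomials in $x$ of degree less than $N$, with the norm of $L_2(\mu_n)$. Let $l(q)$ be the coefficient of $x^{N-1}$ in $q$. The norm of the functional $l$ is $1/\eta$, where $\eta$ is the norm of the monic orthogonal polynomial of degree $N-1$. By the extremal property of $P$ we have $\|P\|_{\mu_n}\le r\eta$.

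Put ${\cal M}q=xq-l(q)P$. Since $P\perp{\cal P}$, this is the orthogonal projection of $xq$ onto ${\cal P}$. So $\|{\cal M}\|\le r$, and
$$\frac{q(x)}{P(x)}=\sum_{m\ge0}\frac{l({\cal M}^mq)}{x^{m+1}},\qquad|l({\cal M}^mq)|\le r^m\,\frac{\|q\|}\eta.\eqno(3.9)$$

Let $Jq$ be the element of ${\cal E}$ equal to $qe^{N\phi}$ at the points $x_j$. For $f=Jq$ we have $g_-=q/P$, and $A\le c\|q\|/\eta$ by (3.9). Lemma 3 gives, for $|x|,|y|\le\frac12$,
$$Jq=e^{N\phi}(q+Pg_+),\quad|g_+(x)|\le c\delta\frac{\|q\|}\eta,\quad|\gamma(y)-l(q)|\le c\delta\frac{\|q\|}\eta.\eqno(3.10)$$
We split the operator $J:{\cal P}\to L_2(\mu)$ into three terms:
$$Jq={\bf1}_{|x|\le r}\,e^{N\phi}q+{\bf1}_{|x|\le r}\,e^{N\phi}Pg_++{\bf1}_{|x|>r}\,Jq.$$

The first term preserves norms up to a factor $1+o(1)$. It is an isometry if $N=n$ and the measures are exactly balanced.

In the second term we expand $g_+$ in its Taylor series. The $m$-th term is an operator of rank at most one and of norm at most $c(2r)^m\|P\|_{\mu_n}/\eta$. So the nuclear norm of the second term is $O(r)$.

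In the third term, (3.10) and (3.5) handle the region $r<|x|\le\frac12$. For $|x|>\frac12$, (3.7) gives $|Jq|\le|P|e^{cN(1+|x|)}\|q\|/\eta$, and the one-variable form of (3.6) applies. So the third term has norm at most $4^{-N}e^{o(N)}$, and its rank is at most $N$.

Consequently, all singular values of $J$ are $1+o(1)$, uniformly. In the exactly balanced case with $N=n$, their product also tends to $1$. We define $\wt{\cal P}$, $\wt\eta$ and $\wt J:\wt{\cal P}\to\wt{\cal E}\subset L_2(\nu)$ in the same way. They have the same properties.\medskip

{\bf Step 4. The least singular value of $K$}. Consider the bilinear pairing of ${\cal E}$ and $\wt{\cal E}$ given by
$$\langle f,\wt f\,\rangle=\sum_{k=1}^Nb_k\wt f(y_k)=\frac1{2\pi i}\oint\limits_{|y|=1/2}\widehat f(y)\wt f(y)\,dy.$$
If $(f_j)$, $(\wt f_k)$ are bases and $B_{kj}=\langle f_j,\wt f_k\rangle$, then
$$K(x,y)=\sum_{j,k}f_j(x)(B^{-1})_{jk}\wt f_k(y).\eqno(3.11)$$
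Indeed, for the bases of exponentials this is the definition of $K$, and the right-hand side does not depend on the bases.

Take $f_j=Jq_j$ and $\wt f_k=\wt J\wt q_k$, where $q_j$, $\wt q_k$ are the orthonormal polynomials. By Step 3, the nonzero singular values of $K$ are those of $B^{-1}$, up to factors $1+o(1)$. By (3.9) and (3.10),
$$\langle Jq,\wt J\wt q\,\rangle=\frac\kappa{2\pi i}\oint\limits_{|y|=1/2}\gamma(y)\frac{\wt q(y)}{Q(y)}\,dy
=\kappa\Big(l(q)\,l(\wt q)+O(\delta)\frac{\|q\|\,\|\wt q\|}{\eta\wt\eta}\Big).$$
Hence $\|B\|\sim\kappa/(\eta\wt\eta)$. So the $N$-th singular value of $K$ satisfies $s_N(K)\sim\eta\wt\eta/\kappa$.\medskip

{\bf Step 5. The eigenvalues}. By (3.8), $\|E\|_{\mu\times\nu}=O(r^2)\,s_N(K)$. Since $|\sqrt{\lambda_k}-s_k(K)|\le\|E\|_{\mu\times\nu}$ for all $k$, we conclude that
$$\sqrt{\lambda_N}\sim\eta\wt\eta/\kappa,\qquad\lambda_{N+1}=O(r^4)\lambda_N.$$
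The passage from $x,y$ to $t,\xi$ multiplies the product of the norms of two monic polynomials of degree $k$ by $N^k$. Moreover, $\kappa N^{N-1}\sim(N-1)!$. So the choice $N=n+1$ gives the first relation in (1.6).

For $N=n$, (3.8) now reads $\|E\|^2_{\mu\times\nu}\sim\lambda_{n+1}$. The kernel $K$ has the form $\sum_jk_j(t)e^{it_j\xi}$, and therefore
$${\bf E}\,\Big\|X-\sum_jk_j(\cdot)X(t_j)\Big\|_\mu^2=\|E\|^2_{\mu\times\nu}.$$
The error of the conditional expectation lies between $\lambda_{n+1}$ and this quantity. This proves the second relation in (1.6).

Let the measures be exactly balanced, and let $N=n$. Since $\lambda_{k+1}/\lambda_k\to0$, we have $\sum_{k\le n}\|E\|_{\mu\times\nu}/\sqrt{\lambda_k}\to0$. Together with Step 3, this gives
$$\lambda_1\cdots\lambda_n\sim\prod_{k\le n}s_k^2(K)\sim|\det B|^{-2}.$$
Evaluating (3.11) at the nodes, we get
$$\det{\bf M}=\det\big(q_k(x_j)e^{n\phi(x_j)}\big)\cdot\det B^{-1}\cdot\det\big(\wt q_k(y_j)e^{n\psi(y_j)}\big).$$
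The determinant $\det(q_k(x_j))$ is the Vandermonde determinant times the product of the leading coefficients of the $q_k$. The same is true of $\det(\wt q_k(y_j))$. Substituting (2.9) and returning to $t,\xi$, we obtain (1.7).\medskip

{\bf Step 6. Small balls}. We use a special case of \cite[Theorem 2]{Lf}, stated in this form in \cite{Na}.\medskip

{\bf Proposition 2}. {\it Let $(\lambda_k)$ be positive and summable, and let $L(s)=-\frac12\sum_k\ln(1+2s\lambda_k)$. If $s=s(\ep)$ satisfies $(L'(s)+\ep^2)/\sqrt{L''(s)}\to0$ as $\ep\to0$, then}
$${\bf P}\Big\{\sum_k\lambda_k\zeta_k^2\le\ep^2\Big\}\sim\frac{\exp(L(s)+s\ep^2)}{\sqrt{2\pi s^2L''(s)}}.$$

Take $s=n/(2\ep^2)$. By assumption, $1/(s\lambda_n)$ and $s\lambda_{n+1}$ are bounded. Since $\lambda_{k+1}/\lambda_k\to0$, it follows that
$$\sum_{k<n}\frac1{s\lambda_k}\to0,\qquad\sum_{k>n+1}s\lambda_k\to0.$$
So both $-sL'(s)$ and $s^2L''(s)$ equal $\frac n2+O(1)$, and Proposition 2 applies. Moreover,
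$$e^{-2L(s)}\sim(2s)^n\lambda_1\cdots\lambda_n\Big(1+\frac1{2s\lambda_n}\Big)(1+2s\lambda_{n+1}).$$
This gives (1.8).\hfill$\square$

\section{Proof of Theorem 1}

For a measure $\omega$ on the closed unit disc put $D_n(\omega)=\prod_{k<n}h_k(\omega)$. Let ${\bf E}_\omega$ be the expectation with respect to the probability measure
$$\frac1{n!\,D_n(\omega)}\,|\Delta(z_1,\dots,z_n)|^2\,\omega(dz_1)\cdots\omega(dz_n).$$
Let $Z_k(\omega)$ be the sum of the $k$-th powers of the zeros of $p_n^\omega$. The following estimates are known in the theory of orthogonal polynomial ensembles, cf.\ \cite{BD}, \cite{H}.\medskip

{\bf Lemma 5}. {\it Let $f$ have Lipschitz constant $L$ on the support of $\omega$. Then $\operatorname{Var}_\omega\sum f(z_j)\le L^2$. If $f$ is real, then $\ln(D_n(e^f\omega)/D_n(\omega))$ differs by at most $L^2/2$ from each of ${\bf E}_\omega\sum f(z_j)$ and ${\bf E}_{e^f\omega}\sum f(z_j)$. Moreover, for real $f$ and $k=1,2$,}
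$$\Big|{\bf E}_\omega\sum z_j^k-Z_k(\omega)\Big|\le1,\qquad|Z_k(e^f\omega)-Z_k(\omega)|\le2L+2.\eqno(4.1)$$

{\bf Proof}. The points $z_j$ form a determinantal process. Its kernel is the projection $\Pi$ onto the polynomials of degree less than $n$. So ${\bf E}_\omega\sum f(z_j)=\operatorname{tr}\Pi f\Pi$, and
$$\operatorname{Var}_\omega\sum f(z_j)=\frac12\iint|f(z)-f(w)|^2|\Pi(z,w)|^2\,\omega(dz)\,\omega(dw).$$
For $f=z$ this is the squared Hilbert--Schmidt norm of $(1-\Pi)z\Pi$. That operator is a contraction of rank at most one, and the variance bound follows. The first bound in (4.1) also follows, since the zeros of $p_n^\omega$ are the eigenvalues of $\Pi z\Pi$.

For the remaining claims, consider the measures $e^{sf}\omega$, $0\le s\le1$. The derivative of $\ln D_n$ in $s$ is the mean of $\sum f(z_j)$. The derivative of the mean of any statistic is its covariance with $\sum f(z_j)$.\hfill$\square$\medskip

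Under the assumption of Theorem 1 we can choose $R\wt R=o(\sqrt n)$ in (3.1). Then $nr^4\to0$. Take exactly balanced measures with $U=2n\re\phi$ and $V=2n\re\psi$.

By Lemma 2, only even $j$ contribute to $\re W$ and $\re F$. Hence $U$ and its derivative with respect to $t/R$ are $O(nr^4)=o(1)$. Up to an error $O(nr^8)=o(1/n)$, the function $U$ is a quadratic polynomial in $t/R$ with coefficients $o(1)$. The same holds for $V$. Also,
$$2n^2\re F=-v_n(\mu_n)v_n(\nu_n)+O(n^2r^8).\eqno(4.2)$$

Let $\mu^0$ be the restriction of $\mu$ to $[-R,R]$. By (3.4), for $\deg p\le n$,
$$\int\limits_{|t|>R}\Big(1+\frac{|t|}R\Big)|p|^2d\mu\le2\cdot16^{-n}\int|p|^2d\mu.$$
So $h_k(\mu^0)=h_k(\mu)(1+O(16^{-n}))$ for $k\le n$. The zeros of $p_n^\mu$ are the eigenvalues of the form $\int t|p|^2d\mu$ relative to $\int|p|^2d\mu$, $\deg p<n$. Hence they move by $O(16^{-n}R)$ when $\mu$ is replaced by $\mu^0$. The same is true of $\nu$. Since $U,V=o(1)$, formula (1.6) gives $\lambda_n\sim\wt\lambda_n$.

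Now apply Lemma 5 in the variable $t/R$. In view of the form of $U$, it gives
$$\ln\frac{D_n(\mu_n)}{D_n(\mu^0)}=\sum_jU(t_j)+o(1),\qquad v_n(\mu_n)=v_n(\mu)+O(R^2/n),$$
and similarly for $\nu$. We substitute these relations and (4.2) into (1.7). Since $(R\wt R)^2/n\to0$, this yields the second relation in (1.3). Finally, (1.4) follows from (1.3) and (1.8).\hfill$\square$

\section{Examples}

The simplest example is the covariance $\frac{\sin\Omega(s-t)}{\pi(s-t)}$ with the Lebesgue measure on $[-1,1]$. Here both families of polynomials are Legendre's, $v_n(\mu)\to\frac12$ and $v_n(\nu)\to\frac{\Omega^2}2$. So Theorem 1 gives
$${\bf P}\{\|X\|_\mu\le\ep\}\sim e^{\Omega^2/8}{\cal S}_n(\wt\lambda,\ep),\qquad
\wt\lambda_{k+1}=\frac2\pi\Big(\frac{4^k(k!)^3}{(2k)!\,(2k+1)!}\Big)^2\Omega^{2k+1}.$$

The Gaussian covariance $\exp(-(s-t)^2/2)$ lies just outside Theorem 1. It is the restriction to the real line of the kernel
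$$\exp\big(z\overline w-\tfrac12|z|^2-\tfrac12|w|^2\big).\eqno(5.1)$$
For a measure $\mu$ in the plane, the eigenvalues of (5.1) are those of the Toeplitz operator with symbol $\mu$ in the Fock space. So the next theorem also refines the root asymptotics of \cite{FP}.\medskip

{\bf Theorem 3}. {\it Let $\mu$ be a finite measure on $\mathbb C$ with compact infinite support, and let $\lambda_n$ be the eigenvalues of (5.1) in $L_2(\mu)$. Put $m_n=Z_1(\mu)/n$, $v_n=Z_2(\mu)/n-m_n^2$ and $\omega_n=e^{-|z-m_n|^2}\mu$. Then
$$\lambda_{n+1}\sim\frac{h_n(\omega_n)}{n!},\qquad\lambda_1\cdots\lambda_n\sim e^{|v_n|^2/2}\prod_{k=0}^{n-1}\frac{h_k(\omega_n)}{k!}.\eqno(5.2)$$
For $\mu$ on the real line, (5.2) and (1.8) give the exact small ball asymptotics.}\medskip

{\bf Proof}. Let $\prod_k(1+s\lambda_k)=\sum_ne_ns^n$. By Fredholm's formula,
$$e_n=\frac1{n!}\int\det(e^{z_j\overline z_k})\,e^{-\sum|z_j|^2}\mu(dz_1)\cdots\mu(dz_n).$$
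Apply (2.9) and (2.4) with $N=n$, $x_j=z_j/\sqrt n$ and $y_j=\overline x_j$. Writing $m=\frac1n\sum z_j$ and $v=\frac1n\sum z_j^2-m^2$, we get
$$e_n\sim\frac{D_n(\omega_n)}{\prod_{k<n}k!}\ {\bf E}_{\omega_n}\exp\big(n|m-m_n|^2+\tfrac12|v|^2\big).$$
By Lemma 5, used with linear functions $f$, the variable $n(m-m_n)$ has uniformly sub-Gaussian tails about its mean. This mean is bounded by (4.1). Lemma 5 also shows that the bounded variable $v-v_n$ tends to zero in probability. So the expectation is equivalent to $e^{|v_n|^2/2}$.

The same argument applies to $e_{n+1}$ with the same $m_n$, $v_n$, $\omega_n$. Indeed, the means of $\sum z_j$ and $\sum z_j^2$ change by $O(1)$ when one point is added. Thus
$$q_{n+1}:=e_{n+1}/e_n\sim h_n(\omega_n)/n!.$$
In particular, $q_{n+1}/q_n\to0$.

By Newton's inequalities the sequence $q_k$ decreases. So on the circle $|s|=(q_nq_{n+1})^{-1/2}$ we have
$$|e_ks^k|\le(q_{n+1}/q_n)^{|k-n|/2}|e_ns^n|.$$
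Hence $\prod_k(1+s\lambda_k)\sim e_ns^n$ on this circle. By Rouch\'e's theorem there are $n$ zeros inside it. Jensen's formula now gives $\lambda_1\cdots\lambda_n\sim e_n$, and (5.2) follows.\hfill$\square$\medskip

Let us specialize this to ${\cal R}_{C,2}$ with the Lebesgue measure on $[0,1]$. The covariance is $(4\pi C)^{-1/2}\exp(-(s-t)^2/4C)$. Put $z=(t-\frac12)/\sqrt{2C}$. Then $|z|\le\sqrt\theta$ with $\theta=1/(8C)$, and we have $m_n=0$, $v_n\to\theta/2$.

For the weight $e^{-sx^2}$ on $[-1,1]$ put $d_k=h_k/h_{k-1}$. Then $d_k\to\frac14$, and the variance of $\sum x_j^2$ equals $d_n(d_{n-1}+d_{n+1})\to\frac18$. For $s=0$ we have $d_k=k^2/(4k^2-1)$, so the mean of $\sum x_j^2$ is $2\sum_{k=1}^{n-1}d_k+d_n=\frac n2+o(1)$. Integrating twice in $s$, we see that the weight $e^{-\theta x^2}$ multiplies $D_n$ by $\exp(-\frac{\theta n}2+\frac{\theta^2}{16}+o(1))$. Consequently,
$$\lambda_{k+1}\sim\lambda^*_{k+1}:=\frac{e^{-1/(16C)}}{2\sqrt{\pi C}}\cdot\frac{(k!)^3}{(2C)^k(2k)!\,(2k+1)!},$$
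and, for $(n+1)\lambda^*_{n+1}\le\ep^2<n\lambda^*_n$,
$${\bf P}\{\|{\cal R}_{C,2}\|_\mu\le\ep\}\sim\exp\Big(-\frac3{2048\,C^2}\Big)\,{\cal S}_n(\lambda^*,\ep),\qquad\ep\to0.\eqno(5.3)$$
Here $\lambda_n/\wt\lambda_n\to e^{-1/(16C)}\ne1$, as announced in Remark 2.\medskip

We turn to ${\cal R}_{C,\alpha}$ with arbitrary $\alpha>1$. Let $\mu=w(t)\,dt$ on $[-T,T]$, where $w\ge0$ is integrable and satisfies the Szeg\H o condition
$${\mathfrak G}(w):=\exp\Big(\frac1\pi\int\limits_{-T}^T\frac{\ln w(t)\,dt}{\sqrt{T^2-t^2}}\Big)>0.$$
For $0<a<b$ put $k=a/b$. Let $\varrho(\xi)=\sqrt{(\xi^2-a^2)(b^2-\xi^2)}$ be the branch in the plane cut along $(-\infty,-b]\cup[-a,a]\cup[b,\infty)$ which is positive on $(a,b)$. Put
$$\tau(\xi)=\frac{\alpha C}\pi\,\varrho(\xi)\int\limits_0^a\frac{s^\alpha\,ds}{(\xi^2-s^2)|\varrho(s)|}.$$
We determine $a$ and $b$ from the equations
$$\frac{\alpha C}\pi\int\limits_0^a\frac{s^\alpha\,ds}{|\varrho(s)|}=T,\qquad\frac1{2\pi i}\oint\limits_{|\xi|=\sqrt{ab}}\tau(\xi)\,d\xi=n.\eqno(5.4)$$
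Their left-hand sides have the form $a^{\alpha-1}kA_1(k)$ and $a^\alpha A_2(k)$. Here $A_1$, $A_2$ are analytic near zero, and $A_1(0)=A_2(0)>0$. So for large $n$ there is a unique solution with small $k$. It satisfies $a\asymp n^{1/\alpha}$ and $Tb\sim n$.\medskip

{\bf Theorem 4}. {\it Let $\alpha>1$ and ${\mathfrak G}(w)>0$. Then the eigenvalues for ${\cal R}_{C,\alpha}$ in $L_2([-T,T],w\,dt)$ satisfy
$$\lambda_{n+1}\sim{\mathfrak G}(w)\exp\bigg(-\pi\Big(n+\frac12\Big)\frac{{\bf K}(\sqrt{1-k^2})}{{\bf K}(k)}+\Big(1-\frac1\alpha\Big)\frac{\pi Tb}{{\bf K}(k)}\bigg),\eqno(5.5)$$
where $b$ and $k=a/b$ are given by (5.4), and $\bf K$ is the complete elliptic integral of the first kind.}\medskip

The proof uses a special case of Totik's theorem \cite[Theorem 14.4]{T}; see also \cite[\S4]{ADY}.\medskip

{\bf Proposition 3}. {\it Let $\sigma_n$ be probability measures on $[-1,1]$. Suppose that their densities are equicontinuous on compact subsets of $(-1,1)$ and lie between $c^{-1}(1-x^2)^{1/2}$ and $c(1-x^2)^{-1/2}$. Let $w$ be an integrable Szeg\H o weight on $[-1,1]$, and let
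$$\omega_n(dx)=\exp\Big(-2n\int\ln|x-z|\,\sigma_n(dz)\Big)w(x)\,dx.\eqno(5.6)$$
Then $h_n(\omega_n)\to\pi{\mathfrak G}(w)$.}\medskip

For a monic polynomial $p$ of degree $n$ put
$$H_p(x)=p(x)\exp\Big(-n\int\ln(x-z)\,\sigma_n(dz)\Big).$$
This function is bounded and analytic outside $[-1,1]$, and $H_p(\infty)=1$.\medskip

{\bf Lemma 6}. {\it Let $\sigma_n$ be as in Proposition 3, and let $A>1$. Replace $w$ in (5.6) by weights $w_n\le1$ on $[-A,A]$ which equal $1$ on $[-1,1]$ and tend to zero pointwise elsewhere. Then $h_n(\omega_n)\to\pi$. Both in this case and in the case of Proposition 3, the functions $\ln H_p$ with $p=p_n^{\omega_n}$ are uniformly bounded for $|x|\ge2A$.}\medskip

{\bf Proof}. The lower bound for $h_n$ follows by restriction to $[-1,1]$. For the upper bound, let $p$ be the orthogonal polynomial of this restriction. Then $\int_{-1}^1|H_p|^2dx\to\pi$.

Let $Y=\{1-\theta<|x|<1\}$. Proposition 3 with the weight $1-\frac12{\bf1}_Y$ gives
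$$\limsup_{n\to\infty}\int_Y|H_p|^2dx\le2\pi\big(1-{\mathfrak G}(1-\tfrac12{\bf1}_Y)\big),$$
and the right-hand side tends to zero with $\theta$. The function $H_p-1$ is the Cauchy integral of its jump. The part of this integral over $Y$ is small in $L_2(\mathbb R)$, since the Hilbert transform is bounded. The other part is bounded for $|x|>1$ by a constant depending on $\theta$ only. Hence $\int_{|x|>1}|H_p|^2w_n\,dx\to0$, and $h_n(\omega_n)\to\pi$.

Now let $p=p_n^{\omega_n}$, and put $w=1$ in the case of the weights $w_n$. The integrals $\int_{-1}^1|H_p|^2w\,dx$ are bounded. By subharmonicity of $\ln|H_p|$, Jensen's inequality and the Szeg\H o condition, $H_p$ is uniformly bounded for $|x|\ge A$. It has no zeros in $|x|>A$, and $H_p(\infty)=1$. The Borel--Carath\'eodory inequality completes the proof.\hfill$\square$\medskip

{\bf Proof of Theorem 4}. Put $\Theta(\xi)=C|\xi|^\alpha$. For the orthonormal polynomials $q_j$ of $\nu$, integration by parts gives $\alpha\int\Theta q_j^2\,d\nu=2j+1$. Since $\nu$ is even and $|\int\xi q_jq_{j-1}d\nu|\le\frac12\int|\xi|(q_j^2+q_{j-1}^2)d\nu$, we get $\rho_n(\nu)=O(n^{1/\alpha})$. So in (3.1) we can take $R=8T$ and $\wt R=Aa$ with a large constant $A$. Then $r^2\asymp k$. We shall construct balanced measures from the curve $it=\tau(\xi)$.

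First we write this curve in the form required by Lemma 1. Put
$$\chi_k(s)=\frac{|s|^{\alpha-1}\operatorname{sign}s}{\sqrt{1-k^2s^2}},\qquad
B_k(z)=\int\limits_{-1}^1\frac{\chi_k(z)-\chi_k(s)}{z-s}\cdot\frac{ds}{\sqrt{1-s^2}}.$$
For real $z$ with $|z|\le A$, using boundary values on the cut, we have
$$a\Big(\tfrac12\Theta'(az)-\tau(az)\Big)=\frac{\alpha Ca^\alpha}{2\pi}\sqrt{(z^2-1)(1-k^2z^2)}\,B_k(z).\eqno(5.7)$$
The functions $\chi_k$ increase and converge to $\chi_0$ in a H\"older norm. So $B_k$ converges uniformly on $[-A,A]$ to the positive continuous function $B_0$. By Cauchy's formula and (5.4),
$$\tau(\xi)=n\int\frac{\wt\sigma(dz)}{\xi-z}+\Psi'(\xi),\eqno(5.8)$$
where $\Psi$ is analytic for $|\xi|<b$ and $\wt\sigma$ is a probability measure on $[-a,a]$. By (5.7), after scaling $\wt\sigma$ satisfies the conditions of Proposition 3.

Next, the first equation in (5.4) gives
$$\tau(\xi)=T\,\frac{\sqrt{b^2-\xi^2}}\xi\,\Lambda\Big(\frac{a^2}{\xi^2}\Big),$$
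where $\Lambda$ is analytic and uniformly bounded in the disc of radius $\frac12$, and $\Lambda(0)=1$. With $z=b^2/\xi^2$, on our curve we have
$$1-t^2/T^2=1-(1-z)\Lambda^2(k^2z)=z\,(1+O(k))\qquad\mbox{for}\quad|z|\le c/k.$$
Here $c$ is any fixed constant. Inverting this relation, we find a function $M(t)=1+O(k)$, analytic for $|t|\le c/\sqrt k$ and real on the real axis, such that
$$i\xi=\frac{TbM(t)}{\sqrt{t^2-T^2}}=n\int\frac{\sigma(dz)}{t-z}+\Phi'(t),\qquad
\sigma(dt)=\frac{TbM(t)\,dt}{\pi n\sqrt{T^2-t^2}}.\eqno(5.9)$$
The function $\Phi$ is analytic in the same disc. The measure $\sigma$ on $[-T,T]$ has mass one, since $\oint i\xi\,dt=\oint\tau\,d\xi$. After scaling it also satisfies the conditions of Proposition 3.

In the variables $x,y$ of \S3, the functions (5.8) and (5.9) are mutually inverse. On the circles of radius $64$ they give $xy=1+O(k)$, so their regular parts are small. By uniqueness in Lemma 1, we can choose the constants so that $\Phi+\Psi=nW$, where $W$ corresponds to $\sigma$, $\wt\sigma$. Put $U=2\re\Phi$, $V=2\re\Psi$, and
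$$\Sigma(t)=n\int\ln|t-z|\,d\sigma+\re\Phi(t),\qquad\wt\Sigma(\xi)=n\int\ln|\xi-z|\,d\wt\sigma+\re\Psi(\xi).$$

By (5.9), $\Sigma$ is constant on $[-T,T]$. By (5.7), $2\wt\Sigma-\Theta$ is constant on $[-a,a]$; we denote its value by $2\wt\Sigma(b)-\ell$. Also by (5.7), at a point $az$ with fixed $1<|z|\le A$ this function is smaller by an amount of order $n$. So after scaling Proposition 3 applies to $\mu_n$, and Lemma 6 applies to $\nu_n$:
$$h_n(\mu_n)\sim\pi T\,{\mathfrak G}(w)\,e^{2\Sigma(0)},\qquad h_n(\nu_n)\sim\frac a2\,e^{2\wt\Sigma(b)-\ell}.\eqno(5.10)$$

Consider the corresponding functions $\ln H_p$ in the variables $x,y$. By Lemma 6 and the Schwarz lemma, they are $O(r)$ outside the disc of radius $\frac1{512}$. Differentiating, we see that the Cauchy transforms of the normalized counting measures of the zeros differ from those of $\sigma$, $\wt\sigma$ by $O(r/n)$ in the norm of Lemma 1. Thus $\mu_n$ and $\nu_n$ are balanced.

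By (2.3), $\Sigma(t)+\wt\Sigma(\xi)=\re(it\xi)+n\ln(n/e)$ on the curve. Let $\xi$ increase to $b$ along the real axis. Then $t\to0$, and we get $\Sigma(0)+\wt\Sigma(b)=n\ln(n/e)$. Now (1.6), (5.10) and Stirling's formula give
$$\lambda_{n+1}\sim{\mathfrak G}(w)\,\frac{Ta}{4n}\,e^{-\ell}\sim{\mathfrak G}(w)\,\frac k4\,e^{-\ell}.\eqno(5.11)$$

It remains to compute $\ell$. In the upper half-plane put ${\cal G}(\xi)=\int_b^\xi\tau(s)\,ds$. At infinity ${\cal G}/\varrho\sim T/\xi$, so the principal value of $\int_{\mathbb R}{\cal G}\varrho^{-1}d\xi$ is $-i\pi T$. The integrand is real for $\xi>a$ and for $\xi<-b$. On $(-b,-a)$ we have $\operatorname{Im}{\cal G}=\pi n$ and $\varrho=-|\varrho|$. On $(-a,a)$ we have $\re{\cal G}=\frac12(\Theta-\ell)$ and $\varrho=i|\varrho|$. Taking imaginary parts and using (5.4), we get
$$-\frac{\pi n}b\,{\bf K}(\sqrt{1-k^2})+\frac\ell b\,{\bf K}(k)-\frac{\pi T}\alpha=-\pi T.$$
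Finally, $\frac k4\sim\exp\big(-\frac\pi2{\bf K}(\sqrt{1-k^2})/{\bf K}(k)\big)$ as $k\to0$. So (5.11) turns into (5.5).\hfill$\square$\medskip

For $\alpha>2$ the answer is elementary. Theorem 1, Szeg\H o's theorem and the asymptotics of $h_n(\nu)$ from \cite{LS} give
$$\lambda_{n+1}\sim{\mathfrak G}(w)\,\frac{Ta_n}{4n}\Big(\frac{e^{1-1/\alpha}\,Ta_n}{4n}\Big)^{2n},\qquad
a_n=\Big(\frac{\sqrt\pi\,\Gamma(\frac\alpha2)}{C\,\Gamma(\frac{\alpha+1}2)}\,n\Big)^{1/\alpha}.$$

{\bf Remark 4}. For $\alpha>1$, $\alpha\ne2$, our exact small ball asymptotics of ${\cal R}_{C,\alpha}$ contains the Hankel determinants $D_n$ through (1.4) or (1.7). We have not evaluated them in closed form.

The case $\alpha\le1$ is not covered by (1.5). For $\alpha=1$ the first equation in (5.4) gives $k=\tanh(\pi T/C)$, and (5.5) formally agrees with Widom's logarithmic asymptotics. We do not prove (5.5) in that case.

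\end{document}
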